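# CENTRAL CUTS ARE ASYMPTOTICALLY OPTIMAL FOR DETERMINISTIC HIGH-ACCURACY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider convex functions of $N$ variables that have uniformly bounded subgradients and a minimizer in the unit ball. We prove that the best deterministic method needs $(\kappa+o(1))N\ln(1/\varepsilon)$ oracle calls in the worst case to reach accuracy $\varepsilon$, when $N\to\infty$ and $\ln(1/\varepsilon)/\ln N\to\infty$. The constant $\kappa$ is defined by a game of cutting convex bodies. We show that $1.467<\kappa<2.181$, but do not find it in closed form.

The lower bound holds even if the oracle discloses all local information about the objective. The upper bound is attained by a conceptual central cut method whose trial points depend only on the directions of subgradients. In this regime, therefore, function values, bundle models, deep cuts and second derivatives cannot improve even the leading constant. The same holds for $\nu$-Hölder gradients, with $\kappa/(1+\nu)$ in place of $\kappa$.

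AMS subject classification. Primary: 90C25. Secondary: 68Q17, 52A40.

Key words: Nonsmooth Optimization, Convex Programming, Oracle Complexity, Cutting Planes, Bundle Methods.

## 1 - INTRODUCTION

We study the number of evaluations needed to minimize a convex function $f:\mathbb R^N\to\mathbb R$. For $\nu\in[0,1]$, let $\mathcal F_\nu$ consist of the convex functions that attain their minimum over $\mathbb R^N$ in the unit ball and satisfy
$$|g-g'|\le |x-x'|^\nu\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x').$$
For $\nu=0$ the right side is read as $1$, so that $\mathcal F_0$ is a class of nonsmooth Lipschitz functions.

At a trial point $x$ the oracle returns the *germ* of $f$ at $x$, that is, the class of functions that agree with $f$ on some neighborhood of $x$. The germ determines $f(x)$, $\partial f(x)$ and all derivatives that exist at $x$. A *method* chooses its trial points and its output deterministically from the earlier answers, with unrestricted computation. Let $\mathrm{Err}_\nu(N,k)$ be the infimum, over methods making $k$ calls, of the worst objective error on $\mathcal F_\nu$. Let $C_\nu(N,\varepsilon)$ be the least $k$ with $\mathrm{Err}_\nu(N,k)\le\varepsilon$.

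There are two classical ways of using the answers. Central cut methods retain only the half-space $\{y:\langle g,y-x\rangle\le0\}$ given by a subgradient $g$ at $x$. They include the center of gravity method [L1], [N2], the ellipsoid method [N1] and the method of inscribed ellipsoids [T1]. Bundle methods also retain function values and build a polyhedral model of $f$. Kiwiel [K1] joined the two approaches in order to save evaluations: his model supplies deeper cuts and moves the trial point away from the center. This raises the question of how many evaluations the additional information can save when each approach is used as well as possible.

The known bounds do not answer it. Nemirovsky and Yudin [N1] showed that at high accuracy the complexity has order $N\ln(1/\varepsilon)$. Lower bounds for randomized methods and arbitrary local oracles are given in [B2]. Obozov and Gasnikov [O1] determine the order for all $N$ and $\varepsilon$, in both the nonsmooth and the smooth case. All these results leave a constant factor open, and any worst-case advantage of bundles over the best central cut method would lie in that factor. One source of the gap is that the usual hard functions are flattened by a fixed ratio whenever their region of uncertainty shrinks.

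We remove the gap asymptotically. We construct a central cut method with error at most $(2N^4q^{k/N})^{1+\nu}$ after $k$ calls, where $q$ is a geometric constant. We then show that for every $\bar q\in(0,q)$ and all sufficiently large $N$, no deterministic method can guarantee an error below $N^{-9}\bar q^{(1+\nu)k/N}$. With $\kappa=1/\ln(1/q)$, this gives
$$C_\nu(N,\varepsilon)=\frac{\kappa+o(1)}{1+\nu}\,N\ln\frac1\varepsilon\qquad\text{as } N\to\infty,\quad \frac{\ln(1/\varepsilon)}{\ln N}\to\infty. \tag{1.1}$$
We also prove that $\kappa>1/\ln2$. Thus, in this regime, nonsmooth minimization takes more calls than the $N\log_2(1/\varepsilon)$ bits needed to write down an approximate solution. To our knowledge, not even the existence of a limiting constant was known.

Several of our tools come from elsewhere. Resisting oracles that choose directions orthogonal to earlier trial points go back to [N1]. Our penalty on distant trial points resembles the wall function of [B3]. We use the hyperbolic cosine potential of Spencer [S1], and local smoothing in the manner of [G2]. The new ingredient is a way of playing an arbitrary cutting strategy inside a convex function with negligible loss of slope.

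Section 2 introduces the cutting game and derives a center from it. Section 3 states the method and its rate. The resisting oracle is described in Section 4 and analyzed in Section 5, which ends with the principal result. Section 6 bounds $\kappa$ numerically, and Section 7 concludes.

Our notation is as follows. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, the closed unit ball of $\mathbb R^N$ is $B_N$, and $P_U$ is the orthogonal projection on a subspace $U$. Superscripts label vectors. A *body* is a compact convex set with nonempty interior. We use two classical theorems.

- Every body $K\subset\mathbb R^N$ contains an ellipsoid whose dilation by $N$ about its center contains $K$ (John [J1]).
- A half-space whose boundary passes through the centroid of $K$ contains at most the fraction $1-1/e$ of its volume (Grünbaum [G1]).

## 2 - DERIVATION OF THE METHOD

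Consider the following game, whose position is a body $K\subset\mathbb R^N$. In each round the player names a point $x$. The opponent chooses a *reply*, that is, a body $K'\subset K$ with $x\notin\operatorname{int}K'$, and $K'$ becomes the new position. The player wants the final volume to be small. The value of the game with $T$ rounds is defined by
$$V_0(K)=\operatorname{Vol}(K),\qquad V_{T+1}(K)=\inf_x\ \sup_{K'}V_T(K').$$
By induction, $V_T$ is monotone under inclusion, and an invertible affine map multiplies it by the absolute value of its determinant.

The opponent can always keep half of the volume. The player can name the centroid, and every reply then lies in a half-space as in Grünbaum's theorem. Hence
$$2^{-T}\le V_T(K)/\operatorname{Vol}(K)\le(1-1/e)^T. \tag{2.1}$$

**Lemma 2.1.** There is $q_N\in[1/2,\,1-1/e]$ such that for all bodies $K\subset\mathbb R^N$ and all $T$,
$$N^{-2N}q_N^T\le V_T(K)/\operatorname{Vol}(K)\le N^{2N}q_N^T.$$

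**Proof.** Let $v_T=V_T(B_N)/\operatorname{Vol}(B_N)$. John's theorem and monotonicity give
$$N^{-N}v_T\operatorname{Vol}(K)\le V_T(K)\le N^Nv_T\operatorname{Vol}(K). \tag{2.2}$$
Applying the recursion $T'$ more times, we get $N^{-N}v_Tv_{T'}\le v_{T+T'}\le N^Nv_Tv_{T'}$. Thus $N^Nv_T$ is submultiplicative and $N^{-N}v_T$ is supermultiplicative. By Fekete's lemma, $q_N=\lim v_T^{1/T}$ exists and $N^{-N}v_T\le q_N^T\le N^Nv_T$. Now use (2.1) and (2.2). ∎

The constants in (1.1) are
$$q=\sup_N q_N,\qquad \kappa=1/\ln(1/q). \tag{2.3}$$

To obtain a rule that does not depend on the number of remaining rounds, we measure a body by
$$\Phi(K)=\liminf_{T\to\infty}q_N^{-T}V_T(K).$$
This functional transforms like volume under affine maps, and
$$N^{-2N}\operatorname{Vol}(K)\le\Phi(K)\le N^{2N}\operatorname{Vol}(K). \tag{2.4}$$

**Lemma 2.2.** Every body $K$ has an interior point $x$ such that $\Phi(K')\le q_N\Phi(K)$ for every reply $K'$ to $x$.

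**Proof.** Choose $T_i\to\infty$ with $q_N^{-T_i}V_{T_i}(K)\to\Phi(K)$. Choose points $x^i$ whose replies all satisfy $V_{T_i-1}(K')\le(1+1/i)V_{T_i}(K)$. A point outside $K$ permits every reply, so we may take $x^i\in K$. Passing to a subsequence, assume that $x^i\to x$.

Let $K'$ be a reply to $x$. Shrink it by a factor $t<1$ about one of its interior points. The resulting body $K''$ does not contain $x$, so it is a reply to $x^i$ for large $i$. Hence
$$t^N\Phi(K')=\Phi(K'')\le\liminf_i q_N^{1-T_i}V_{T_i-1}(K'')\le q_N\Phi(K).$$
Let $t\to1$. The point $x$ is interior, since otherwise $K$ itself would be a reply. ∎

We call such a point a *center* of $K$. No other positive monotone functional that transforms like volume satisfies Lemma 2.2 with a smaller factor. Indeed, by John's theorem any such functional is within constant factors of the volume, so Lemma 2.1 applies.

## 3 - THE METHOD

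**Algorithm 3.1**

*Step 0 (Initialization).* Set $K_1=B_N$ and $k=1$.

*Step 1 (Trial point).* Let $x^k$ be a center of $K_k$.

*Step 2 (Oracle call).* Obtain $g^k\in\partial f(x^k)$. If $g^k=0$, stop.

*Step 3 (Central cut).* Set $K_{k+1}=\{x\in K_k:\langle g^k,x-x^k\rangle\le0\}$, replace $k$ by $k+1$ and return to Step 1.

Function values are used only to report the best trial point. The algorithm is conceptual, since we give no efficient way of finding a center.

**Theorem 3.2.** If $f\in\mathcal F_\nu$ and Algorithm 3.1 has not stopped at a minimizer, then
$$\min_{l\le k}f(x^l)-\min f\le\big(2N^4q_N^{k/N}\big)^{1+\nu}.$$

**Proof.** Let $x^*\in B_N$ be a minimizer. Since $0\in\partial f(x^*)$, we have $f(x)-\min f\le|x-x^*|^{1+\nu}$ for all $x$. This proves the claim if $N^4q_N^{k/N}\ge1$.

Otherwise take $\rho$ with $N^4q_N^{k/N}<\rho\le1$. Lemma 2.2 and (2.4) give $\operatorname{Vol}(K_{k+1})<\rho^N\operatorname{Vol}(B_N)$. Hence some point $y$ of $x^*+\rho(B_N-x^*)$ was cut off at an iteration $l\le k$. Then $f(x^l)\le f(y)\le\min f+(2\rho)^{1+\nu}$. Let $\rho$ decrease to its lower bound. ∎

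## 4 - A RESISTING ORACLE

Fix a dimension $n$. For large $N$, we shall build a convex function on $\mathbb R^N$ that forces any method to play the $n$-dimensional game repeatedly.

It is easy to turn cuts into affine pieces of a convex function if each piece is made much flatter than its predecessor. We permit this flattening only within short *blocks* of calls. Each block is played in a new subspace of dimension $n+1$, on which the earlier trial points have nearly the same projection, relative to their function values. The game takes place on a cone with its apex at that projection. The new pieces then nearly vanish at the old points, so the slope can be restored at the start of every block.

Put $\lambda=\ln N$ and
$$T=\lceil\lambda^{1/3}\rceil,\quad L=\lceil\lambda\rceil,\quad \Lambda=\exp(\lambda^{1/4}),\quad R=\lambda^5,\quad \theta=\lambda^2/\sqrt N,$$
$$w=\tfrac12n^{-3n}q_n^T,\qquad M_i=4R\,(12/w)^{T+1-i}\quad(i=1,\dots,T).$$
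In this section and the next, $N$ is sufficiently large in terms of $n$. Every $o(\cdot)$ refers to $N\to\infty$ and is uniform in the trial points and in their number. We have
$$R=o(\Lambda),\qquad \ln\Lambda=o(T),\qquad \ln(1/w)=(1+o(1))\,T\ln(1/q_n),\qquad M_1=N^{o(1)}. \tag{4.1}$$

In the game with $T$ rounds starting from $B_n$, the opponent can keep a volume of at least $V_T(B_n)/2$. Fix such a strategy. By Lemma 2.1 and John's theorem, its final body contains an ellipsoid with center $z$, orthonormal axes $u^1,\dots,u^n$ and semiaxes $\rho_m$ satisfying
$$\rho_1\cdots\rho_n\ge w,\qquad w\le\rho_m\le1. \tag{4.2}$$

A block consists of $T$ calls. Blocks are grouped into *stages* $j=0,1,\dots$, and each group of $L$ consecutive stages, starting at a multiple of $L$, forms a *cycle*. The length scale and slope of stage $j$, and the damping factor of call $k$, are
$$\sigma_j=\frac{\Lambda^{-j}}{3N},\qquad G_j=N^{-1-4\lfloor j/L\rfloor},\qquad \mu_k=\exp\Big(-\frac{k}{N\lambda}\Big).$$

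The oracle maintains a tentative minimizer $c$, an anchor point $o$, a subspace $S$ and two lists of vectors. The point $c$ moves orthogonally to the *frozen* vectors. Its drift along each *watched* vector $v$ is measured from a reference point $c_v$. A vector may be on both lists.

**Procedure 4.1**

*Step 0 (Initialization).* Set $c=o=0$, $S=\{0\}$, $j=0$ and $k=1$. Both lists are empty.

*Step 1 (Stage updating).* If fewer than $(1-3/\lambda)N$ vectors are frozen, go to Step 2. Otherwise stage $j$ ends. Release the frozen vectors whose term ends with it, and increase $j$ by one. Stop watching the vectors added before stage $j-L$, and set $c_v=c$ for the remaining watched vectors. If $L$ divides $j$, set $o=c$ and $S=\{0\}$. Repeat Step 1.

*Step 2 (Subspace selection).* If $\operatorname{dist}(c-o,S)>R\sigma_j$, replace $S$ by the span of $S$ and $c-o$. Choose a subspace $U$ of dimension $n+1$ such that $|P_Uv|\le\theta|v|$ for every watched $v$, and such that $U$ is orthogonal to

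1. $S$, $c-o$ and all frozen vectors;
2. $x^l-o$ for all calls $l$ with $k-N^{2/3}\le l<k$;
3. the vector $\sum_{v\text{ watched}}\sinh\big(\langle v,c-c_v\rangle/\sigma_j\big)\,v$.

Identify $U$ isometrically with $\mathbb R^n\times\mathbb R$, and write $P_U(x-o)=(y(x),h(x))$. Start a new game from $B_n$.

*Step 3 (Answers).* Do the following for $i=1,\dots,T$.

(i) Receive the trial point $x^k$, and put $y=y(x^k)$ and $h=h(x^k)$.

(ii) If $h>0$ and $|y|\le h$, name the point $y/h$ in the game. Choose a unit vector $a\in\mathbb R^n$ such that the reply lies in $\{\langle a,\cdot\rangle\le b\}$, where $b=\langle a,y/h\rangle$. Otherwise name the origin, choose a unit vector $a$ with $\langle a,y\rangle=|y|$, and set $b=1$.

(iii) Let $\gamma^k$ and $\delta^k$ be the unit vectors along $P_{S^\perp}(x^k-o)$ and $x^k-c$, respectively (zero if the corresponding vector vanishes). Define the affine functions
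$$\beta_k(x)=\langle a,y(x)\rangle-(b-w/4)\,h(x),$$
$$p_k(x)=G_j\big[\sigma_j+\langle\gamma^k,x-o\rangle+N^{-3}\langle\delta^k,x-c\rangle+M_i\beta_k(x)\big]. \tag{4.3}$$

(iv) Answer with the germ at $x^k$ of $f_k=\max\{0,\mu_1p_1,\dots,\mu_kp_k\}$, and increase $k$ by one.

*Step 4 (Moving the minimizer).* Take the ellipsoid (4.2) of the completed game, and replace $c$ by $c+\sigma_j(z,1)$. Define vectors in $U$ and tolerances by
$$v^0=(0,1),\quad \tau_0=\tfrac12;\qquad v^m=(u^m,-\langle z,u^m\rangle),\quad \tau_m=\frac{\rho_m}{4n}\quad(m=1,\dots,n).$$
For $m=0,\dots,n$, freeze $v^m$ until the end of stage $j+\lceil\ln(1/\tau_m)/\ln\Lambda\rceil$. Start watching $v^0,\dots,v^n$ and the $T$ vectors $\gamma^l$ of this block, with $c_v=c$. Go to Step 1.

Each term of (4.3) has its own purpose. The first keeps the answer positive. The second raises the answer at points far from $o+S$, which leaves room for steep pieces in later blocks. The third is a weak penalty in all directions, which allows $S$ to be emptied after each cycle. The fourth carries the cut.

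Let $\omega(x)=\max\{|y(x)|,|h(x)|\}$. Then
$$\beta_k(x^k)\ge\tfrac w4\,\omega(x^k),\qquad |\beta_k(x)|\le3\,\omega(x)\quad\text{for all }x. \tag{4.4}$$
The second inequality holds because $|b|\le1$. In the first case of Step 3(ii), $\beta_k(x^k)=wh/4$. In the second case, $\beta_k(x^k)=|y|-(1-w/4)h$, where either $0\le h\le|y|$ or $h<0$. This gives the first inequality.

## 5 - OPTIMALITY

We first verify that the procedure can be carried out.

**Lemma 5.1.** Procedure 4.1 is well defined. Each stage has at most $N$ blocks, and at most $N^2$ vectors are watched at any time. From any moment in stage $j$ onward, $c$ travels a total distance of at most $3N\sigma_j$.

**Proof.** Step 1 is repeated only finitely often in succession, because all terms of freezing expire. Each block freezes $n+1$ vectors at least until the end of its stage, so a stage has at most $N$ blocks. Hence at most $(L+1)N(T+n+1)\le N^2$ vectors are watched. A block in stage $j$ moves $c$ by at most $2\sigma_j$, and summation over the stages gives the distance bound.

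Two enlargements of $S$ within one stage are separated by more than $R/2$ blocks. Therefore $\dim S\le L(1+2N/R)\le N/\lambda$. The orthogonality conditions of Step 2 thus leave a subspace $W$ of dimension
$$d\ge 3N/\lambda-N/\lambda-N^{2/3}-2\ge N/\lambda.$$

For a uniformly random unit vector $u\in W$, the probability that $|\langle u,v\rangle|>t|v|$ is at most $2e^{-dt^2/2}$ (see [B1]). Apply this with $t=\theta/\sqrt{n+1}$ to each vector of a random orthonormal $(n+1)$-frame in $W$. The span of the frame violates some condition $|P_Uv|\le\theta|v|$ with probability at most
$$2(n+1)N^2\exp\big(-\lambda^3/(2n+2)\big)<1.$$
Hence $U$ exists. ∎

Later moves of $c$ nearly cancel along the old directions.

**Lemma 5.2.** Let $v$ be added to the watched list in stage $j$. Let $c'$ be the value of $c$ at that moment, and let $x^*$ be $c'$ or any later value of $c$. Then
$$|\langle v,x^*-c'\rangle|\le2R\sigma_j.$$
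If $v=v^m$, then $|\langle v,x^*-c'\rangle|\le\tau_m\sigma_j$.

**Proof.** Consider a stage $s$. Put $t_v=\langle v,c-c_v\rangle/\sigma_s$ and $\Psi=\sum_v\cosh t_v$, where the sum is over the watched vectors. These vectors have norm at most $2$, so a move of $c$ changes $t_v$ by an amount $\Delta_v$ with $|\Delta_v|\le4\theta\le1$. We have
$$\cosh(t+\Delta)\le(1+\Delta^2)\cosh t+\Delta\sinh t\qquad\text{for }|\Delta|\le1.$$
Moreover, $\sum_v\Delta_v\sinh t_v=0$ by condition 3 of Step 2. Thus a move multiplies $\Psi$ by at most $1+16\theta^2$.

Every term of $\Psi$ starts the stage, or enters the sum, with value $1$. Hence $\Psi\le N^2\exp(16N\theta^2)=N^2\exp(16\lambda^4)$, and so $|t_v|\le R$ throughout the stage.

It follows that each stage $s\le j+L$ contributes at most $R\sigma_s$ to $|\langle v,x^*-c'\rangle|$. By Lemma 5.1, all later stages together contribute at most
$$6N\Lambda^{-L}\sigma_j\le\frac{w}{8n}\,\sigma_j. \tag{5.1}$$
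Summation proves the first assertion.

For $v^m$, nothing is contributed until the end of stage $j+r$, where $\Lambda^{-r}\le\tau_m$. The remaining watched stages contribute at most $2R\Lambda^{-1}\tau_m\sigma_j\le\tau_m\sigma_j/2$. The bound (5.1) is also at most $\tau_m\sigma_j/2$. ∎

**Lemma 5.3.** Let $x^*$ be the value of $c$ after any completed block. Then $|x^*|\le1$, and $p_k(x^*)\le0$ for every piece constructed so far.

**Proof.** Lemma 5.1 gives $|x^*|\le3N\sigma_0=1$. We use the notation of the block containing call $k$, with $\sigma=\sigma_j$. Let $c$ be the tentative minimizer during that block, and let $c'=c+\sigma(z,1)$.

Write $P_U(x^*-c')=\sigma(\eta,\eta_0)$. Since $P_U(c-o)=0$, we have $y(x^*)=\sigma(z+\eta)$ and $h(x^*)=\sigma(1+\eta_0)$. Lemma 5.2 yields
$$|\eta_0|\le\tfrac12,\qquad |\langle u^m,\eta-\eta_0z\rangle|\le\frac{\rho_m}{4n}.$$

Let $\alpha=\big(\sum_m\rho_m^2\langle a,u^m\rangle^2\big)^{1/2}$, so that $\alpha\ge w$ by (4.2). In both cases of Step 3(ii), the final ellipsoid lies in $\{\langle a,\cdot\rangle\le b\}$. Hence $\langle a,z\rangle+\alpha\le b$, and
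$$\frac{\beta_k(x^*)}\sigma=(1+\eta_0)\Big(\langle a,z\rangle-b+\frac w4\Big)+\langle a,\eta-\eta_0z\rangle\le-\frac{3\alpha}8+\frac\alpha4\le-\frac w8.$$
Since $M_i\ge48R/w$, the fourth term of (4.3) is at most $-6R\sigma$ at $x^*$.

Next, $\gamma^k\perp S$ and $\operatorname{dist}(c-o,S)\le R\sigma$. By Lemma 5.2,
$$\langle\gamma^k,x^*-o\rangle=\langle\gamma^k,c-o\rangle+\langle\gamma^k,c'-c\rangle+\langle\gamma^k,x^*-c'\rangle\le(3R+2)\sigma.$$
The first and third terms sum to at most $2\sigma$. As $3R+4\le6R$, we obtain $p_k(x^*)\le0$. ∎

We now show that new pieces do not change old answers.

**Lemma 5.4.** Each $p_k$ is $\frac12$-Lipschitz, and
$$\mu_kp_k(x^l)\le(1-N^{-2})\,\mu_lp_l(x^l)\qquad\text{for all } l<k.$$

**Proof.** The bracket in (4.3) has Lipschitz constant at most $2+3M_1\le\sqrt N$, and $G_j\le1/N$. This proves the first assertion.

Let call $l$ be round $i$ of a block in stage $j$. Let $c^l$ and $S_l$ be the values of $c$ and $S$ at that call, and let $o$ be the anchor of its cycle. Put $D=|P_{S_l^\perp}(x^l-o)|$. Then
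$$p_l(x^l)=G_j\big[\sigma_j+D+N^{-3}|x^l-c^l|+M_i\beta_l(x^l)\big], \tag{5.2}$$
and all four terms are nonnegative. By Lemma 5.1, $|c^k-c^l|\le3N\sigma_j$.

Suppose first that $k$ and $l$ belong to the same cycle. They then share $o$ and the factor $G_j$, and $S_k\supset S_l$. The first three terms in the bracket of $p_k(x^l)$ are therefore at most
$$\sigma_j,\qquad D,\qquad N^{-3}|x^l-c^l|+3N^{-2}\sigma_j.$$
To estimate the fourth term, let $k_0$ be the first call in the block of $k$, and let $U$ be the subspace of that block. There are three cases.

(a) $l\ge k_0$. By (4.4), the fourth term is at most $3M_{i+1}\omega(x^l)=M_i(w/4)\omega(x^l)\le M_i\beta_l(x^l)$.

(b) $k_0-N^{2/3}\le l<k_0$. The fourth term vanishes by condition 2 of Step 2.

(c) $l<k_0-N^{2/3}$. Since $U\perp S_l$, we have $P_U(x^l-o)=D\,P_U\gamma^l$. The vector $\gamma^l$ was watched when $U$ was chosen, so the fourth term is at most $3M_1\theta D=N^{-1/2+o(1)}D$.

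In cases (a) and (b), comparison with (5.2) gives
$$p_k(x^l)\le(1+3N^{-2})\,p_l(x^l),\qquad \mu_k/\mu_l\le\exp(-1/(N\lambda)).$$
In case (c) we have
$$p_k(x^l)\le(1+N^{-2/5})\,p_l(x^l),\qquad \mu_k/\mu_l\le\exp(-N^{-1/3}/\lambda).$$
Either pair of inequalities implies the assertion for large $N$.

Suppose now that $k$ belongs to a later cycle. Its slope factor is then at most $N^{-4}G_j$. Since $\beta_k(c^k)=0$, its bracket is at most $(1+R)\sigma_j$ at $c^k$. Hence
$$p_k(x^l)\le N^{-4}G_j\big[(1+R)\sigma_j+\sqrt N\,(|x^l-c^l|+3N\sigma_j)\big]\le G_j\big[\sigma_j+N^{-3}|x^l-c^l|\big]\le p_l(x^l).$$
The bound $\mu_k/\mu_l\le\exp(-1/(N\lambda))$ completes the proof. ∎

The rate at which the answers decrease is found by counting frozen vectors.

**Lemma 5.5.** Let $0<\bar q<q_n$. If $N$ is sufficiently large in terms of $n$ and $\bar q$, then
$$f_k(x^k)\ge\bar q^{\,k/N}/(3N^2)\qquad\text{for all }k.$$

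**Proof.** Let call $k$ belong to stage $j$. Then $j$ stages have ended, each with at least $(1-3/\lambda)N$ frozen vectors. These vectors come from at most $k/T$ completed blocks.

A vector $v^m$ is frozen at the ends of at most $\ln(1/\tau_m)/\ln\Lambda+2$ stages. By (4.2) and (4.1), the sum of these numbers over one block is at most
$$\frac{\ln(1/w)+n\ln(4n)+\ln2}{\ln\Lambda}+2(n+1)=(1+o(1))\,\frac{T\ln(1/q_n)}{\ln\Lambda}.$$
Comparing the two counts gives
$$j\ln\Lambda\le(1+o(1))\,\frac kN\ln\frac1{q_n}.$$
Since $G_j\ge N^{-1}e^{-4j}$, relation (5.2) yields
$$f_k(x^k)\ge\mu_kG_j\sigma_j\ge\frac1{3N^2}\exp\Big(-\frac k{N\lambda}-j(4+\ln\Lambda)\Big)\ge\frac{q_n^{(1+o(1))k/N}}{3N^2}.\qquad∎$$

These lemmas produce a hard function in each class.

**Lemma 5.6.** Let $0<\bar q<q_n$. If $N$ is sufficiently large in terms of $n$ and $\bar q$, then
$$\mathrm{Err}_\nu(N,k)\ge N^{-9}\,\bar q^{\,(1+\nu)k/N}\qquad\text{for all } k \text{ and all } \nu\in[0,1].$$

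**Proof.** Take $\nu=0$ first. Run any method against Procedure 4.1, and treat its output as the trial point $x^{k+1}$. Complete the current block with arbitrary points, and let $f$ be the last function constructed. By Lemmas 5.3 and 5.4, $f\in\mathcal F_0$ and $\min f=0$.

Put $r_l=N^{-2}f_l(x^l)>0$. If $|x-x^l|\le r_l$ and $l'>l$, Lemma 5.4 gives
$$\mu_{l'}p_{l'}(x)\le f_l(x^l)-r_l/2\le f_l(x).$$
Therefore
$$f(x)=f_l(x)\qquad\text{whenever }|x-x^l|\le r_l. \tag{5.3}$$
All answers were thus germs of $f$. Being deterministic, the method generates the same points when it is applied to $f$. By Lemma 5.5, its error is
$$f(x^{k+1})\ge\bar q^{\,k/N}/(4N^2). \tag{5.4}$$

Now let $\nu>0$, $p=1+\nu$ and $A=4N^2$. For a nonnegative convex function $\varphi$, define the convex function
$$\hat\varphi(x)=\min_y\big\{\varphi(y)^p+A^p|x-y|^p\big\}.$$
Run the procedure as before, but answer call $l$ with the germ of $\hat f_l/(8A^2)$. Lemmas 5.1 to 5.5 hold for arbitrary trial points, so (5.3) and (5.4) remain valid.

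A minimizer $y$ in the definition of $\hat\varphi(x)$ satisfies $|x-y|\le\varphi(x)/A$. If $\varphi$ is $f$ or $f_l$, and $|x-x^l|\le r_l/2$, then $\varphi(x)\le2f_l(x^l)$ and hence $|x-y|\le r_l/2$. By (5.3), $\hat f=\hat f_l$ near $x^l$. The same estimate gives $\hat f(x^l)\ge(f(x^l)/2)^p$. Also $\hat f\ge0$, and $\hat f$ vanishes at the minimizers of $f$.

It remains to check smoothness. The gradient of $|\cdot|^p/p$ is $\nu$-Hölder with constant $2^{1-\nu}$ (see [R1]). Keeping the minimizer $y$ fixed while $x$ varies, we obtain
$$\hat f(x+d)\le\hat f(x)+\langle g,d\rangle+2A^2|d|^p\qquad\text{for all }d,$$
where $g$ is the gradient of $A^p|\cdot|^p$ at $x-y$. Thus $\hat f$ is differentiable at $x$, with gradient $g$.

Let $g'$ be the gradient at $x'\ne x$, let $t=|x'-x|$, and let $|u|=1$. Convexity and the last inequality give
$$t\langle g'-g,u\rangle\le\hat f(x'+tu)-\hat f(x)-\langle g,x'+tu-x\rangle\le2A^2(2t)^p.$$
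Hence $|g'-g|\le8A^2t^\nu$, and $\hat f/(8A^2)\in\mathcal F_\nu$. By (5.4), the error of the method on this function is at least $\bar q^{\,pk/N}/(8192N^8)$, which suffices for large $N$. ∎

We have now reached the principal result.

**Theorem 5.7.** Let $q$ and $\kappa$ be given by (2.3). For every $\bar q\in(0,q)$ there is $N_0$ such that for all $N\ge N_0$, $k\ge1$ and $\nu\in[0,1]$, the optimal deterministic error satisfies
$$N^{-9}\,\bar q^{\,(1+\nu)k/N}\ \le\ \mathrm{Err}_\nu(N,k)\ \le\ \big(2N^4q^{k/N}\big)^{1+\nu}.$$
Consequently, as $N\to\infty$ and $\ln(1/\varepsilon)/\ln N\to\infty$,
$$C_\nu(N,\varepsilon)=\frac{\kappa+o(1)}{1+\nu}\,N\ln\frac1\varepsilon,$$
and Algorithm 3.1 attains this bound without knowing $\nu$ or $\varepsilon$. Moreover, $q_N\to q$.

**Proof.** Choose $n$ with $q_n>\bar q$, and apply Lemma 5.6 and Theorem 3.2. Taking logarithms gives
$$\frac{N\,(\ln(1/\varepsilon)-9\ln N)}{(1+\nu)\ln(1/\bar q)}\le C_\nu(N,\varepsilon)\le\kappa N\Big(\frac{\ln(1/\varepsilon)}{1+\nu}+\ln(2N^4)\Big)+1$$
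for $\varepsilon\in(0,1)$. Since $\bar q<q$ is arbitrary, the asymptotic formula follows. Finally, letting $k\to\infty$ in Lemma 5.6 and Theorem 3.2 shows that $q_N\ge\bar q$ for $N\ge N_0$. ∎

The constant $\kappa$ does not depend on our use of the ball. Consider, as in [N1], continuous convex functions with $\max f-\min f\le1$ on an arbitrary body $K\subset\mathbb R^N$. If Algorithm 3.1 starts from $K$, the proof of Theorem 3.2 gives an error of at most $N^4q^{k/N}$. For the lower bound, arrange that $B_N\subset K\subset NB_N$ by an affine map, and divide the nonsmooth function of Lemma 5.6 by $N$. Hence (1.1) with $\nu=0$ holds for this class as well, uniformly in $K$.

## 6 - NUMERICAL BOUNDS

In one dimension, bisection gives $q_1=1/2$. Already in the plane, the opponent can sustain a larger factor.

**Theorem 6.1.** We have $0.506\le q_2\le q\le1-1/e$. Hence
$$1/\ln2<1.467<\kappa<2.181.$$

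**Proof.** Only the first inequality needs proof. We show that from any triangle the opponent can reach another triangle in $i\le4$ rounds, while keeping at least the fraction $0.506^i$ of the area. Repeating this strategy gives $q_2\ge0.506$.

Use coordinates $(s,t)$. By affine invariance, the initial triangle may be taken to have vertices $(0,-2)$ and $(\pm3,1)$, and area $9$. Define the trapezoids
$$Z(H)=\{(s,t):0\le t\le H,\ |s|\le2+t\}.$$
One barycentric coordinate of the first point is at least $1/3$. After permuting the vertices, we may assume that it is the coordinate of $(0,-2)$. The point then has $t\le0$, and the opponent replies with $Z(1)$.

Suppose the position is $Z(H)$, and fix $d\in[H/2,H]$. By symmetry, assume that the next point has $s\le0$. If $t\ge d$, the opponent replies with $Z(d)$. If $t<d$, the reply is the triangle with vertices
$$(2,0),\qquad(2+H,H),\qquad(2-2H/d,H).$$
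This triangle lies in $Z(H)$, and its points with $t<d$ have $s>0$, so the reply is legal. Its area is $H^2(1/2+1/d)$.

Use $d=0.55$ in round 2 and, if a trapezoid remains, $d=0.296$ in round 3. If a trapezoid still remains, split it along a diagonal in round 4. Both triangles have area at least $2\cdot0.296$, and at least one of them is a legal reply. The three possible outcomes are as follows.

| Rounds $i$ | Area kept is at least | $9\cdot0.506^i$ is at most |
|---|---|---|
| 2 | 2.318 | 2.305 |
| 3 | 1.173 | 1.166 |
| 4 | 0.592 | 0.590 |

In each case the required area is kept. ∎

## 7 - CONCLUSIONS

In high dimension and at high accuracy, the deterministic oracle complexity of convex minimization is governed, leading constant included, by a game in which no function appears. Bundle information can improve a particular method, such as the ellipsoid method in [K1]. In this regime it cannot improve the worst-case leading term of the best central cut method.

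The threshold $N_0$ in our proof is very large, and we do not exclude gains in small dimension or on special classes of functions. The exact value of $\kappa$ remains open. We also do not know whether it can be attained with polynomial work per call, or whether randomization lowers it.
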